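# How Hard Is It to Be Approximately Kantian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing a mixed Kantian equilibrium of a symmetric game is NP-hard. We determine the cost of approximating one, for $k$ players and $m$ actions, assuming the Exponential Time Hypothesis (ETH). With nonnegative payoffs, coming within a factor $\alpha>1$ of the optimum takes deterministic time $m^{\Theta(k+k^2/\ln\alpha)}$. With arbitrary payoffs, losing at most a fraction $\varepsilon\le10^{-3}$ of the difference between the best and the worst common strategy takes time $m^{\Theta(k^3/\varepsilon)}$. Here $k,\alpha,\varepsilon$ are fixed and the constants in the exponents are absolute. The upper bounds are unconditional. The cubic one replaces a superexponential dependence on $k$ in the known approximation scheme for polynomials on the simplex. The lower bounds rest on a gap theorem for CLIQUE that was known under Gap-ETH, and that we derive from ETH. Under Gap-ETH we also obtain tight quasi-polynomial bounds when $k$ is part of the input.

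## 1 Introduction

A Kantian agent chooses the strategy that would serve it best if everybody adopted it [Hof85, Roe19]. Istrate [Ist20] proposed this rule as a model for artificial moral agents, and argued that such a model is useful only if the agents can compute what it prescribes. He showed that this is easy in symmetric coordination games, but NP-hard in general two-player symmetric games (Theorems 1 and 2 of [Ist20]).

NP-hardness need not worry a boundedly rational agent, who may be content with a nearly optimal strategy. With a fixed number of players such a strategy can be found in polynomial time: try all strategies whose probabilities are multiples of $1/r$, for a suitable constant $r$ [BdK02, Nes03, dKLP06]. The degree of the polynomial, however, grows with the precision and with the number of players.

We address the following questions.

1. *How large does $r$ have to be?* For multiplicative error $1+\varepsilon$ and nonnegative payoffs, $r=O(k^2/\varepsilon)$ is known to suffice. For error relative to the range of the objective, the bound of [dKLP06] is $k^{O(k)}/\varepsilon$. We reduce it to $O(k^3/\varepsilon)$ and show that this is optimal.

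2. *Can a cleverer agent avoid exhaustive search?* Under ETH it cannot, beyond a constant factor in the exponent.

3. *What if the number of players is not fixed?* Let $N$ be the size of the payoff table and $\Lambda=\log N/\log\log N$. Under Gap-ETH, the two kinds of approximation with small constant error take time $N^{\Theta(\Lambda)}$ and $N^{\Theta(\Lambda^2)}$, respectively.

**Our main message is that, under ETH, exhaustive search is essentially the best a Kantian agent can do. The exponent of its running time is quadratic or cubic in the number of players, depending on how the error is measured.**

The reduction in [Ist20] starts from CLIQUE. Even for two players, a tight bound requires a gap version of CLIQUE that loses only a constant factor in the exponent. Such a statement was proved under Gap-ETH in [CCK+20]. The derivations from ETH that we know of lose at least polylogarithmic factors [GLR+25, BKM25]. We remove this loss in Theorem 2.

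Section 2 fixes the definitions and Section 3 gives the upper bounds. Section 4 contains the matching lower bounds, and Section 5 treats games with many players. **Related work and all proofs are in the Appendix.**

## 2 Preliminaries

A *symmetric game* has $k\ge2$ players and a common set of $m\ge2$ actions. A player choosing $a_1$ against $a_2,\dots,a_k$ receives a rational payoff $u(a_1;a_2,\dots,a_k)$, which does not depend on the order of the last $k-1$ arguments. The game is given by its table of $N=m\binom{m+k-2}{k-1}$ payoffs.

For a mixed strategy $x$, let
$$U(x)=\mathbb E\,u(a_1;a_2,\dots,a_k),$$
where the $a_i$ are drawn independently from $x$. Let $U_{\max}$ and $U_{\min}$ be the extreme values of $U$. A *mixed Kantian equilibrium* is a maximizer of $U$. Every polynomial of degree at most $k$ with rational coefficients, restricted to the simplex, is the function $U$ of some $k$-player game.

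**Definition 1.** In a game with nonnegative payoffs, $x$ is *$\alpha$-Kantian* if $U(x)\ge U_{\max}/\alpha$. In an arbitrary game, $x$ has *relative regret at most $\varepsilon$* if
$$U_{\max}-U(x)\le\varepsilon\,(U_{\max}-U_{\min}).$$

The second notion is invariant under positive affine changes of utility. It is the standard one in polynomial optimization [dKLP06].

Algorithms are deterministic and have random access to their input. Running times omit a factor polynomial in the bit length of a payoff.

**Definition 2.** Let $e_{\rm mult}(k,\alpha)$ be the infimum of the numbers $e$ such that an $\alpha$-Kantian strategy can be found in time $O(m^e)$ in all $k$-player games with nonnegative payoffs. Define $e_{\rm rel}(k,\varepsilon)$ in the same way, for relative regret $\varepsilon$ and arbitrary payoffs.

We use the following hypotheses about 3CNF formulas with $n$ clauses.

- *ETH* [IPZ01]: for some $\delta>0$, satisfiability cannot be decided in time $O(2^{\delta n})$.
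- *Gap-ETH* [Din16, MR17]: for some $\gamma,\delta>0$, no $O(2^{\delta n})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma n$ clauses.

We write $\omega(H)$ for the clique number of a graph $H$. The probability that $k$ uniform draws from $r$ objects are distinct is $\beta(r,k)=\prod_{i=0}^{k-1}(1-i/r)$. It is nondecreasing in $r$ and tends to 1. Moreover,
$$\beta(r,k)\le e^{-\binom k2/r}\quad(r\ge1),\qquad \beta(r,k)\ge e^{-k(k-1)/r}\quad(r\ge2k).\tag{1}$$

## 3 Nearly Kantian Strategies with Small Support

Call a mixed strategy *$r$-uniform* if all its probabilities are multiples of $1/r$. There are $\binom{m+r-1}{r}\le m^r$ such strategies. The following fact is known [Nes03, dKLP06].

**Lemma 1.** *If the payoffs are nonnegative, some $r$-uniform strategy $y$ satisfies $U(y)\ge\beta(r,k)\,U_{\max}$.*

Relative regret is harder to control, since individual payoffs can be far larger than the range of $U$. The bound of [dKLP06] on the relative regret of the best $r$-uniform strategy is $(1-\beta(r,k))\binom{2k-1}{k}k^k$. A polynomial dependence on $k$ suffices:

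**Theorem 1.** *In every symmetric $k$-player game and for every $r\ge1$, some $r$-uniform strategy has relative regret at most $4(k-1)^3/r$.*

## 4 Limitations of Approximate Kantian Optimization

### 4.1 Two games on a graph

In both games below the actions are the vertices of a graph $H$, and all players receive the same payoff. Two actions *conflict* if they are equal or nonadjacent.

**Definition 3.** In the *clique game* everybody gets 1 if no two of the $k$ chosen actions conflict, and 0 otherwise.

The value of this game is given by a classical extension of the Motzkin–Straus theorem [MS65, SS82].

**Lemma 2.** *In the clique game, $U_{\max}=\beta(\omega(H),k)$ and $U_{\min}=0$.*

A small clique number thus costs about $k^2/\omega(H)$. Payoffs of both signs allow us to gain another factor of $k$ while keeping $U$ in $[0,1]$. For $j\ge2$, let $\varphi$ be the polynomial of degree $j-1$ with
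$$\varphi(\sin^2\theta)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^2 .$$
Explicitly, $\varphi(z)=(1-T_j(1-2z))/(2j^2z)$, where $T_j$ is the Chebyshev polynomial. Write $\varphi(z)=\sum_l c_lz^l$.

**Definition 4.** Let $k\ge2j-1$. In the *amplified game* with parameter $j$, the players are put in a uniformly random order. Let $\chi_i=1$ if the action of the $i$-th player conflicts with one of the first $j$ actions, and $\chi_i=0$ otherwise. Everybody receives the average, over all orders, of
$$\sum_{l=0}^{j-1}c_l\,\chi_{j+1}\cdots\chi_{j+l}.$$

**Lemma 3.** *In the amplified game, $0\le U(x)\le1$ for all $x$. Moreover:*

*(a) if $\omega(H)\ge R$, then $U_{\max}\ge1-j^3/R$;*

*(b) if $\omega(H)<r$ and $r\ge j^3$, then $U_{\max}\le1-j^3/(288r)$.*

**Example 1.** Let $k\ge3$, $j=\lceil k/2\rceil$ and $r\ge j^3$, and let $H$ be a very large complete graph. By (a), $U_{\max}$ is arbitrarily close to 1. An $r$-uniform strategy is supported on at most $r$ vertices. By (b), applied to the subgraph they induce, it earns at most $1-j^3/(288(r+1))$. So Theorem 1 is tight up to an absolute constant, unconditionally.

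### 4.2 The exponent of Kantian optimization

We need graphs whose clique number is either very large or less than $r$, and which are hard to tell apart in time $m^{o(r)}$.

**Theorem 2.** *Let $B=3\cdot10^5$, and fix integers $R\ge r\ge2$. Every 3CNF formula with a sufficiently large number $n$ of clauses can be transformed, in time $O(2^{3Bn/r})$, into a graph $H$ with at most $2^{Bn/r}$ vertices such that:*

- *if the formula is satisfiable, then $\omega(H)\ge R$;*
- *otherwise, $\omega(H)<r$.*

The point is that $B$ depends on neither $r$ nor $R$. Taking $c=\delta/B$, with $\delta$ the constant in ETH, we obtain:

**Corollary 1.** *Assume ETH. There is $c>0$ with the following property for all $R\ge r\ge2$. If $m$-vertex graphs with $\omega\ge R$ can be distinguished from those with $\omega<r$ in time $O(m^e)$, then $\max(e,3)\ge cr$.*

We can now state the main result.

**Theorem 3.** *Assume ETH. For all $k\ge2$, $\alpha>1$ and $0<\varepsilon\le10^{-3}$,*
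$$e_{\rm mult}(k,\alpha)=\Theta\Big(k+\frac{k^2}{\ln\alpha}\Big),\qquad e_{\rm rel}(k,\varepsilon)=\Theta\Big(\frac{k^3}{\varepsilon}\Big).$$
*The implied constants do not depend on $k,\alpha,\varepsilon$. The upper bounds hold without ETH. The first lower bound holds already for games with payoffs in $\{0,1\}$.*

For $k=2$ this says that, under ETH, the $m^{O(1/\varepsilon)}$ approximation scheme for standard quadratic optimization [BdK02] is optimal up to the constant in the exponent.

In coordination games, mixing never improves on the best pure Kantian action [Ist20]. In general games it is hard even to recognize whether mixing helps:

**Corollary 2.** *Assume ETH. There are constants $c',C>0$ such that the following holds for all $k\ge2$, all rational $\alpha\in(1,e^{k/C}]$ and all $0<\eta<1-1/\alpha$. Among $k$-player games with payoffs in $\{0,1/\alpha,1\}$, no algorithm running in time $O(m^{c'k^2/\ln\alpha})$ distinguishes between these two cases:*

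- *a pure action, worth $1/\alpha$, is a mixed Kantian equilibrium;*
- *$U_{\max}\ge1-\eta$.*

## 5 Games with Many Players

When $k$ is part of the input, the natural measure of size is $N$. Recall that $\Lambda=\log N/\log\log N$.

**Theorem 4.** *Fix $\alpha>1$ and $0<\varepsilon\le10^{-3}$.*

*(a) An $\alpha$-Kantian strategy of a game with nonnegative payoffs can be found in time $N^{O(\Lambda)}$. A strategy with relative regret at most $\varepsilon$ in an arbitrary game can be found in time $N^{O(\Lambda^2)}$.*

*(b) Under Gap-ETH, these bounds cannot be improved to $N^{o(\Lambda)}$ and $N^{o(\Lambda^2)}$, respectively.*

*(c) Under ETH, for some constant $C$, neither exponent can be divided by $(\log\log N)^C$.*

## 6 Conclusions

Approximation makes Kantian optimization polynomial for a fixed number of players. Under ETH, however, the degree of the polynomial is of the order given by exhaustive search, and with many players no polynomial algorithm exists.

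The Kantian program equilibria of [Ist20] behave differently. In a symmetric game, one is found by scanning the table for a profile of largest average payoff and assigning its roles at random. Correlated randomness therefore removes a computational obstacle, in addition to preventing miscoordination.

Two problems remain open. Does Theorem 4(b) follow from ETH alone? And is there a polynomial-time approximation scheme for games with at least as many players as actions? Our hard instances have many more actions than players.

# Appendix

## A Related Work

Kantian optimization is developed in [Roe19], and its computational study begins with [Ist20]. Grid search for polynomials on the simplex is analyzed in [BdK02, Nes03, dKLP06, dKLS15]. Quasi-polynomial bounds of a similar flavor to Theorem 4 hold for free games [AIM14] and dense constraint satisfaction problems [MR17], where the players need not use the same strategy.

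The cubic exponent comes from the quantum collision problem. The interpolation argument in Theorem 1 is the one Zhandry used for small-range distributions [Zha12]. The amplified game imitates the collision algorithm of Brassard, Høyer and Tapp [BHT98]. What is new here is their application to optimization on the simplex, and the soundness analysis for arbitrary graphs in Lemma 3(b).

The conclusion of Corollary 1 was obtained from Gap-ETH by Chalermsook et al. [CCK+20]. Under ETH, approximating $r$-CLIQUE within a constant was known to need exponent $r^{1-o(1)}$ [GLR+25], and then $r/\mathrm{polylog}\,r$ [BKM25]. We do not know of an earlier derivation of exponent $\Omega(r)$ from ETH.

Our proof of Theorem 2 combines known tools. The row and column encoding is close to the Ligero proof system [AHIV17]. Algebraic-geometry codes give constant rate together with a multiplication property, as in [CC06, BKK+16]. The passage to a graph follows [FGL+96], and the gap is amplified by overlapping subsets as in [AFWZ95, CCK+20].

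## B Proofs of Lemma 1 and Theorem 1

Draw $b_1,\dots,b_r$ independently from a mixed Kantian equilibrium, and let $y$ be their empirical distribution. Then $y$ is $r$-uniform and
$$U(y)=r^{-k}\sum_{i_1,\dots,i_k\in[r]}u(b_{i_1};b_{i_2},\dots,b_{i_k}).$$
Terms with distinct indices have expectation $U_{\max}$ and form a fraction $\beta(r,k)$ of the sum. If payoffs are nonnegative we may drop the other terms. This proves Lemma 1.

For Theorem 1, group the terms by the partition $\pi$ of $[k]$ that records which indices coincide. If $\pi$ has $t$ classes, it accounts for $r(r-1)\cdots(r-t+1)$ terms. Their common expectation $u_\pi$ does not depend on $r$. Hence $\mathbb E\,U(y)=p(1/r)$ for every $r\ge1$, where
$$p(z)=\sum_\pi u_\pi\,z^{k-t}\prod_{i=1}^{t-1}(1-iz).$$
This polynomial has degree at most $d=k-1$, and $p(0)=U_{\max}$.

Put $\Delta=U_{\max}-U_{\min}$ and $s(z)=(p(0)-p(z))/z$. Then $\deg s\le d-1$, and $|s(1/r)|\le\Delta r$ for all integers $r\ge1$. It suffices to show that $|s(1/r)|\le4\Delta d^3$ for all such $r$.

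Define integers by $r_d=1$ and $r_j=\lceil(j+1)^2r_{j+1}/j^2\rceil$ for $1\le j<d$. They are distinct, $j^2r_j$ is nonincreasing in $j$, and
$$j^2r_j\le\sum_{i=j}^d i^2\le d^3.$$
If $r\le r_1$, then $|s(1/r)|\le\Delta d^3$ and we are done.

Otherwise, interpolate $s$ at the points $1/r_1,\dots,1/r_d$. Since $i^2r_i$ is nonincreasing, $|1-r_i/r_j|\ge|1-j^2/i^2|$ for all $i\ne j$. So on $[0,1/r_1]$ the $j$-th Lagrange basis polynomial has absolute value at most
$$\prod_{i\ne j}\frac1{|1-r_i/r_j|}\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le2.$$
Therefore $|s(1/r)|\le2\Delta\sum_j r_j\le2\Delta d^3\sum_j j^{-2}\le4\Delta d^3$. ∎

## C Proofs of Lemmas 2 and 3

**Lemma 2.** Pure strategies earn 0, so $U_{\min}=0$. Take a maximizer of smallest support. If two vertices in its support are nonadjacent, then $U$ is affine along the segment that moves mass between them. One of them could then be removed without loss. So the support is a clique, of some size $s\le\omega(H)$.

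On this clique, $U$ is $k!$ times the $k$-th elementary symmetric polynomial. By Maclaurin's inequality its maximum is $\beta(s,k)\le\beta(\omega(H),k)$. The uniform distribution on a maximum clique attains the bound. ∎

**Lemma 3.** We first show that, for $z\in[0,1]$,
$$0\le\varphi(z)\le1,\qquad\tfrac1{36}\min(1,j^2z)\le1-\varphi(z)\le j^2z.\tag{2}$$
Write $z=\sin^2\theta$ with $\theta\in[0,\pi/2]$. Since $\varphi(z)=|j^{-1}\sum_{l=1}^je^{2\mathrm il\theta}|^2$, we have $0\le\varphi\le1$ and
$$1-\varphi(z)=\frac2{j^2}\sum_{l,l'=1}^j\sin^2((l-l')\theta).$$
Also $\sum_{l,l'}(l-l')^2=j^2(j^2-1)/6$. The upper bound in (2) follows from $|\sin l\theta|\le|l|\sin\theta$.

For the lower bound, if $j^2z\ge2$ then $\varphi(z)\le1/(j^2z)\le1/2$. If $j^2z<2$, then $j\theta\le j\frac\pi2\sqrt z<2.23$. Since $\sin v\ge v/3$ on $[0,2.23]$ and $\theta^2\ge z$, we get $1-\varphi(z)\ge(j^2-1)z/27\ge j^2z/36$. This proves (2).

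Fix a strategy $x$. Draw $j$ actions from $x$, and let $z$ be the conditional probability that a further draw conflicts with one of them. Given the first $j$ actions, the indicators $\chi_{j+1},\dots,\chi_{2j-1}$ are independent with mean $z$. Hence $U(x)=\mathbb E\,\varphi(z)\in[0,1]$.

(a) If $x$ is uniform on a clique of size $R$, then $z\le j/R$. By (2), $U(x)\ge1-j^3/R$.

(b) Draw $2r$ actions from $x$. Join two indices if their actions conflict, and fix a maximal matching in the resulting graph. The unmatched indices carry distinct, pairwise adjacent vertices, so there are fewer than $r$ of them. Thus more than $r$ indices are matched.

Independently choose a uniformly random set $J$ of $j$ indices, and define $z$ from the actions indexed by $J$. Let $Y$ count the indices outside $J$ whose action conflicts with one of those actions. Then $\min(Y,j)$ is at least the number of members of $J$ that are matched to an index outside $J$. Since $j\le r$,
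$$\mathbb E\min(Y,j)\ge r\cdot\frac j{2r}\cdot\frac{2r-j}{2r-1}\ge\frac j4.$$

On the other hand, given $J$ and its actions, $Y$ has mean at most $2rz$. So $\mathbb E\min(Y,j)\le2r\,\mathbb E\min(z,\frac j{2r})$, and therefore $\mathbb E\min(z,\frac j{2r})\ge\frac j{8r}$. Finally $\frac j{2r}\le j^{-2}$, so (2) gives
$$1-U(x)\ge\frac{j^2}{36}\,\mathbb E\min\Big(z,\frac j{2r}\Big)\ge\frac{j^3}{288r}.\qquad∎$$

## D Proof of Theorem 2

We encode an assignment by labels on a constant number of nodes, with total length $O(n)$. Any three quarters of the labels, if pairwise compatible, will certify satisfiability. A vertex of $H$ will describe an $O(1/r)$ fraction of the labels.

### D.1 The code

Let $F$ be the field with 1024 elements.

**Lemma 4.** *For infinitely many $h$ there are a set $X$ of $26h$ points disjoint from $[h]$, functions $g_1,\dots,g_h:[h]\cup X\to F$, and an $F$-linear space $W$ of functions on $[h]\cup X$, such that:*

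*(i) for $i,i'\in[h]$, $g_i(i')$ is 1 if $i=i'$ and 0 otherwise;*

*(ii) $W$ contains every product of one to four of the $g_i$, repetitions allowed;*

*(iii) a function in $W$ that vanishes at $13h$ points of $X$ is identically zero.*

*Proof.* For every square prime power $q$ there are smooth, projective, absolutely irreducible curves over $\mathbb F_q$ of genus $h\to\infty$ with $(\sqrt q-1-o(1))h$ rational points [Iha81, TVZ82]. For $q=1024$ and large $h$, such a curve has at least $27h+1$ rational points. Identify $27h$ of them with $[h]\cup X$, and call another one $O$.

Let $L(d)$ be the space of rational functions whose only possible pole is at $O$, of order at most $d$. By Riemann–Roch, $L(3h)$ has dimension $2h+1$, and its subspace vanishing on $[h]$ has dimension $h+1$. So evaluation on $[h]$ is onto, and we can choose $g_i\in L(3h)$ satisfying (i).

Let $W$ consist of the restrictions of the functions in $L(12h)$. Then (ii) holds. A nonzero function in $L(12h)$ has at most $12h$ zeros, which gives (iii). ∎

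Put $s=\lfloor r/2\rfloor$, and fix $h$ as in Lemma 4 with $52h\ge10s^R$. The code depends only on $r$ and $R$, so it can be built into the reduction. Let $Z$ be the subspace of $W$ that vanishes on $[h]$. By (iii), $\dim Z\le13h$.

### D.2 Satisfiability as row and column equations

Split the clauses into $h$ groups, called *rows*, of at most $n'=\lceil n/h\rceil$ clauses each. If a variable occurs in rows $i_1<\dots<i_t$, give it the *links* $\{i_1,i_2\},\dots,\{i_{t-1},i_t\}$. If $t=1$, give it the single link $\{i_1\}$.

Each row lies in at most $6n'$ links. Put $b=\lceil12n'/h\rceil$ and $D=hb$. A greedy coloring assigns colors from $[h]\times[b]$ to the links so that links sharing a row get different colors. For large $n$ we have $D\le13n/h$.

Introduce one unknown in $F$ for each pair (row, color). The unknown $(i,c)$ is a *copy* of a variable if that variable has a link of color $c$ containing $i$. Arrange the unknowns in an $h\times h$ array $M$ of blocks $M_{ij}\in F^b$, where $M_{ij}$ holds the unknowns of row $i$ with colors in $\{j\}\times[b]$. Each row $M_i$ and each column $M^j$ of the array is an element of $(F^b)^h=F^D$.

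Impose the following equations.

- In row $i$, any two copies of the same variable are equal.
- In row $i$, for each clause of that row, a product of one factor per literal vanishes. The factor is $1-z$ for a positive literal and $z$ for a negative one, where $z$ is a copy of its variable in row $i$.
- For each link $\{i,i'\}$ of color $c$, the unknowns $(i,c)$ and $(i',c)$ are equal. Both lie in the same column.

There are at most $4n'\le D$ equations per row and at most $D$ per column. Padding with zeros, we write the system as
$$P_i(M_i)=0\quad(i\in[h]),\qquad Q_j(M^j)=0\quad(j\in[h]),\tag{3}$$
where $P_i,Q_j:F^D\to F^D$ are polynomial maps of degree at most 3.

A satisfying assignment gives a 0/1 solution of (3). Conversely, in any solution all copies of a variable agree, and reading nonzero values as true satisfies every clause. So (3) is solvable if and only if the formula is satisfiable.

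### D.3 Labels

For $p\in[h]\cup X$ and $v=(v_1,\dots,v_h)\in(F^b)^h$, define
$$E_p(v)=\sum_ig_i(p)v_i\in F^b,\qquad P_p=\sum_ig_i(p)P_i,\qquad Q_p=\sum_jg_j(p)Q_j.$$
For an array $M$, also put $M_p=\sum_ig_i(p)M_i$ and $M^p=\sum_jg_j(p)M^j$. By (i), these notations agree with the previous ones when $p\in[h]$.

Consider the $F^D$-valued functions
$$\rho(p)=P_p(M_p),\qquad\sigma(q)=Q_q(M^q).$$
By (ii), all their coordinates belong to $W$. Moreover, $M$ solves (3) exactly when all these coordinates belong to $Z$.

We create a *row node* and a *column node* for each point of $X$, so there are $52h$ nodes. A *label* is an element of $F^D\times Z^b$. A row node $p$ labeled $(v_p,\zeta_p)$ and a column node $q$ labeled $(w_q,\xi_q)$ are *compatible* if
$$E_q(v_p)=E_p(w_q),\qquad E_q(P_p(v_p))=\xi_q(p),\qquad E_p(Q_q(w_q))=\zeta_p(q).\tag{4}$$
A labeling of a set of nodes is *consistent* if all its row–column pairs are compatible. A label consists of at most $D+13hb=14D$ field elements, that is, $140D$ bits.

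**Lemma 5.** *If (3) is solvable, there is a consistent labeling of all nodes. If there is a consistent labeling of three quarters of the nodes, then (3) is solvable.*

*Proof.* Given a solution $M$, set
$$v_p=M_p,\qquad w_q=M^q,\qquad\xi_q(\cdot)=E_q(\rho(\cdot)),\qquad\zeta_p(\cdot)=E_p(\sigma(\cdot)).$$
The last two lie in $Z^b$, and (4) holds.

Conversely, suppose three quarters of the nodes are labeled consistently. At most $13h$ nodes are unlabeled. So the sets $S,T\subseteq X$ of labeled row and column nodes each have at least $13h$ elements.

By (i)–(iii), the linear map $v\mapsto(E_q(v))_{q\in T}$ is injective, and the same holds for $S$. The map acts in the same way on each of the $b$ coordinates of a block. Hence there are scalars $d_{jq}$ such that
$$v_j=\sum_{q\in T}d_{jq}E_q(v)\qquad\text{for all }v\in(F^b)^h,\ j\in[h].\tag{5}$$

Define an array by $M_{ij}=\sum_{q\in T}d_{jq}(w_q)_i$. For $p\in S$, equation (5) and the first condition in (4) give
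$$(v_p)_j=\sum_{q\in T}d_{jq}E_p(w_q)=\sum_ig_i(p)M_{ij}.$$
So $v_p=M_p$. For $q\in T$ and every $p\in S$ we then have $E_p(w_q)=E_q(M_p)=E_p(M^q)$. Injectivity on $S$ gives $w_q=M^q$.

Now let $\rho$ be the function associated with this array. For $p\in S$ we have $\rho(p)=P_p(v_p)$. By (5) and the second condition in (4), its $j$-th block is
$$\rho(p)_j=\sum_{q\in T}d_{jq}\,\xi_q(p).$$
As functions of $p$, both sides have coordinates in $W$, and they agree on $S$. By (iii) they agree everywhere. The right side vanishes on $[h]$, so $P_i(M_i)=\rho(i)=0$ for all $i\in[h]$.

Exchanging rows and columns, and using the third condition in (4), gives $Q_j(M^j)=0$ for all $j\in[h]$. ∎

### D.4 The graph

Discard fewer than $s^R$ nodes, which is at most a tenth of them. Split the rest into $s^R$ classes of equal size, indexed by the words in $[s]^R$. For $a\in[R]$, let $I_a$ be the union of the classes whose word has $a$-th letter 1. Then
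$$|I_a|\le52h/s\le156h/r.$$
Since $r\ge2s$, any $r$ of these sets cover a fraction at least
$$0.9\,\big(1-(1-1/s)^r\big)\ge0.9\,(1-e^{-2})>3/4$$
of all nodes.

The vertices of $H$ are the pairs consisting of an index $a\in[R]$ and a consistent labeling of $I_a$. Two vertices are adjacent if their indices differ, their labelings agree on common nodes, and the combined labeling is consistent. We add two isolated vertices, so that the games on $H$ are always defined.

If the formula is satisfiable, restricting a consistent labeling of all nodes to $I_1,\dots,I_R$ gives a clique of size $R$. Conversely, a clique of size $r$ gives a consistent labeling of three quarters of the nodes. By Lemma 5, the formula is then satisfiable.

For large $n$, the number of vertices is at most
$$2+R\cdot2^{140D\cdot156h/r}\le2+R\cdot2^{283920\,n/r}\le2^{Bn/r}.$$
Each candidate vertex and each pair of vertices can be checked in time polynomial in $n$. This gives the stated running time. ∎

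## E Proofs of Theorem 3 and Corollary 2

**Upper bounds.** Evaluating all $r$-uniform strategies takes time $m^{r+O(k)}$. For the first bound, take $r=\max(2k,\lceil k^2/\ln\alpha\rceil)$ and apply Lemma 1 and (1). For the second, take $r=\lceil4k^3/\varepsilon\rceil$ and apply Theorem 1.

**Both exponents are at least $k$.** Suppose an algorithm runs in time $o(m^k)$, and run it on the game with all payoffs zero. For large $m$, at least half of the $k$-element sets of actions have none of their table entries read. The output strategy produces one of these sets with probability at most $2/\binom mk$.

Change the payoffs of that set to 1. The output is unchanged and earns $o(1)$, whereas $U_{\max}=k!/k^k$ and $U_{\min}=0$. So the algorithm fails.

**From approximation to decision.** Suppose an algorithm for either problem runs in time $O(m^e)$, so that $e\ge k$. Given a graph, we can build either game of Section 4.1, run the algorithm, and evaluate $U$ at its output to within $o(1)$. This takes time $O(m^{e+1})$, since $O(\log m)$ bits of each probability suffice.

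If the resulting value separates $\omega\ge R$ from $\omega<r$ by a constant margin, Corollary 1 gives $e+1\ge cr$. Hence $e\ge2cr/3$. It remains to choose $r$ and $R$.

**Multiplicative error.** Let $r=\lfloor\binom k2/\ln\alpha\rfloor$. If $r<2$, then $k^2/\ln\alpha<8$, and the bound $e\ge k$ suffices. Otherwise $r\ge k^2/(8\ln\alpha)$, and we use the clique game. If $\omega<r$, then Lemma 2 and (1) give
$$U_{\max}\le v:=e^{-\binom k2/(r-1)}<1/\alpha.$$
Choose $R\ge r$ with $\beta(R,k)>\alpha v$. If $\omega\ge R$, every $\alpha$-Kantian strategy earns at least $\beta(R,k)/\alpha>v$. So $e=\Omega(k^2/\ln\alpha)$.

**Relative regret.** In the clique game $U_{\min}=0$, so relative regret at most $\varepsilon$ means being $1/(1-\varepsilon)$-Kantian. This settles $k=2$.

For $k\ge3$, use the amplified game with
$$j=\lceil k/2\rceil,\qquad r=\lfloor j^3/(600\varepsilon)\rfloor\ge j^3,\qquad R=\lceil2j^3/\varepsilon\rceil.$$
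If $\omega<r$, Lemma 3(b) gives $U_{\max}\le1-2\varepsilon$. If $\omega\ge R$, Lemma 3(a) gives $U_{\max}\ge1-\varepsilon/2$. Since $U_{\max}-U_{\min}\le1$, the output then earns at least $1-3\varepsilon/2$. So $e=\Omega(r)=\Omega(k^3/\varepsilon)$. ∎

**Corollary 2.** Take $r=\lfloor\binom k2/\ln\alpha\rfloor$ and $R\ge r$ with $\beta(R,k)\ge1-\eta$. Add a new action to the clique game. Everybody gets $1/\alpha$ if all players choose it, and 0 if some but not all do.

If $\omega<r$, a strategy that puts mass $t$ on the old actions earns at most $((1-t)^k+t^k)/\alpha\le1/\alpha$. The new action is then a mixed Kantian equilibrium. If $\omega\ge R$, then $U_{\max}\ge1-\eta$.

For $C$ large enough we have $r\ge2$, $r\ge k^2/(8\ln\alpha)$ and $cr>k+1$. Corollary 1 now gives the claim with $c'=c/9$. ∎

## F Proof of Theorem 4

Let $p=2$ for multiplicative error and $p=3$ for relative regret. Put $\ell=\log_2N$. The bounds in (a) say that the logarithm of the running time is $O(\ell^p/(\log\ell)^{p-1})$.

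**(a)** We enumerate the $r$-uniform strategies for $r=O(k^p)$. Each is evaluated in time polynomial in $N$, so it suffices to count them. There are three cases.

- If $m\ge k^{3/2}$, then $N\ge\binom{m+k-1}k\ge(m/k)^k\ge m^{k/3}$. So $k\log m=O(\ell)$ and $k=O(\ell/\log\ell)$. The logarithm of the count is at most $r\log m=O(\ell\,(\ell/\log\ell)^{p-1})$.
- If $k\le m<k^{3/2}$, then $N\ge2^{k-1}$. The count is at most $(r+1)^m$, whose logarithm is $O(\ell^{3/2}\log\ell)$.
- If $m<k$, then $N\ge2^{m-1}$ and $N\ge(k/m)^{m-1}$. The logarithm of $(r+1)^m$ is $O(m\log k)=O(\ell\log\ell)$.

**(b)** Start with a formula with $n$ clauses that is either satisfiable or has at least $\gamma n$ clauses violated by every assignment. Split its clauses into $s=\lceil n/d\rceil$ groups of size at most $d=\lceil\log_2n\rceil$.

Let $A$ be a constant, to be chosen below. Take an explicit regular expander of constant degree on the groups, whose nontrivial normalized eigenvalues have absolute value at most $\lambda$, with $A\lambda^2<\gamma/2$. By the expander mixing lemma, any $r=\lceil s/A\rceil$ groups are together adjacent to all but at most $A\lambda^2s$ groups. For large $n$, those remaining groups contain fewer than $\gamma n$ clauses.

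A vertex of $H$ is a group together with an assignment to the variables of its neighboring groups that satisfies all their clauses. Two vertices are adjacent if their groups differ and their assignments agree on common variables. Again we add two isolated vertices. Then $m=n^{O(1)}$. In the satisfiable case $\omega(H)\ge s$, and in the other case $\omega(H)<r$.

For $p=2$, use the clique game with $k=\lceil\sqrt s\rceil$. By Lemma 2 and (1), for large $n$ its value is at least $e^{-2}$ in the first case and at most $e^{-A/3}$ in the second. Choose $A$ so that $e^{-2}/\alpha>e^{-A/3}$.

For $p=3$, take $A=2000$ and use the amplified game with $j=\lfloor r^{1/3}\rfloor$ and $k=2j$. By Lemma 3, for large $n$ its value is at least $0.999$ in the first case and at most $1-1/300$ in the second. A strategy with relative regret at most $10^{-3}$ earns at least $0.998$ in the first case.

In both games, then, an approximate solution decides the formula. The table is built in time $2^{O(k\log n)}$, and its payoffs have bit length polynomial in $n$. Since $k=O(s^{1/p})$, we have $\ell=O(s^{1/p}\log n)$, and therefore
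$$\frac{\ell^p}{(\log\ell)^{p-1}}=O(s\log n)=O(n).$$
An algorithm with running time $N^{o(\Lambda^{p-1})}$ would thus decide the formula in time $2^{o(n)}$. This contradicts Gap-ETH.

**(c)** Dinur's PCP theorem [Din07] reduces a formula with $n$ clauses, in polynomial time, to a gap formula with $n\,(\log n)^{O(1)}$ clauses and some constant $\gamma>0$. So under ETH there is a constant $C_0$ such that the gap problem with $n$ clauses cannot be solved in time $2^{n/(\log n)^{C_0}}$. The reduction in (b) then gives the claim with $C=C_0+1$. ∎
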